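# Deep Ridgelet Transform on Semigroups: Summing over All Depths Yields Exactly a Sobolev Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** A formal deep network mixes subnetworks of every depth, and its reconstruction formula was derived for hidden layers forming a locally compact group. We determine what it represents when the layers are normalized fully-connected layers of a fixed finite width, and the Haar measure is replaced by Gaussian initialization summed over depth. The answer is exactly the Sobolev space $H^{d/2+\kappa}(\mathbb S^d)$, where $\kappa$ is read off from the moments of the Jacobian of one layer. The least-norm ridgelet transform is the voice transform preceded by a filter of order $d+2\kappa$. Except at one critical point, it assigns frequency $\ell$ to depth proportional to $\log \ell$.

## 1. Introduction

One way to understand a network architecture is to solve its *DNN equation* $\mathtt{DNN}[\gamma]=f$ for the parameter $\gamma$. A solution operator is called a *ridgelet transform*, after the shallow theory of Murata (1996) and Candès (1998). Sonoda, Hashimoto, Ishikawa and Ikeda (2023) introduced the *formal deep network*
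$$\mathtt{DNN}_\psi[\gamma]=\int_G\gamma(g)\,\psi\circ g\,\mathrm dg ,$$
in which $g$ ranges over compositions of hidden layers. Its distinctive feature is that a single integral covers all depths. When $G$ is a locally compact group, they solved the equation on irreducible subspaces by the voice transform $\langle f,\psi\circ g\rangle$, and they expected semigroups to behave similarly.

Layers used in practice need not be invertible, and they carry no Haar measure. They do carry a natural measure, their law at initialization. We therefore ask: *if this measure is summed over all depths, which functions does the formal deep network represent, and which depths does it use?*

At a fixed depth, much is known. Sonoda et al. (2025) obtained a reconstruction formula for fully-connected networks from a group acting on the first and last layers, assuming that the composite of network and transform is bounded. For infinitely wide ReLU networks on $\mathbb S^d$, square-integrable weights give $H^{(d+3)/2}$, up to parity, at every fixed depth (Bach, 2017; Bietti and Bach, 2021). For growing depth, Liang and Tran-Bach (2020) and Di Lillo et al. (2024) describe how the spectrum evolves, again at infinite width. None of these works treats the mixture of all depths at finite width.

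In this study, we solve the DNN equation for that mixture. It is solvable precisely on a Sobolev space, whose order is explicit and independent of the output function $\psi$. For smooth activations, every mixture of bounded depth produces only $C^\infty$ functions, so the finite order is created by depth itself. At the usual critical initialization, the space is $H^{d/2+1}$ for every width. This includes ReLU, for which it is strictly larger than $H^{(d+3)/2}$.

The proof uses a Markov chain on polynomial degrees. It is a finite-width version of the branching process of Liang and Tran-Bach (2020), who built on Daniely et al. (2016). The moment equation for $\kappa$ is the one that Kesten (1973) and Goldie (1991) found for random recursions, and the use of Landau's theorem to show that a tail constant is positive follows Buraczewski et al. (2009). The resulting spectrum parallels Batchelor's (1959) law for passive scalars, proved in cumulative form by Bedrossian et al. (2022), and its damped version predicted by Nam et al. (1999).

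## 2. Technical Backgrounds

We collect the known facts used below.

**Notation.** Let $X=\mathbb S^d\subset\mathbb R^{d+1}$, $d\ge1$, with the uniform probability measure. Functions on $X$ are real-valued, and $L^2_0(X)$ consists of the square-integrable ones with mean zero. We write $f=\sum_{\ell\ge1}f_\ell$, where $f_\ell$ lies in the space $\mathcal H_\ell$ of spherical harmonics of degree $\ell$. The Sobolev space $H^s\subset L^2_0(X)$ has norm $\|f\|_{H^s}^2=\sum_\ell\ell^{2s}\|f_\ell\|^2$. Constants $C$ may change from line to line, but never depend on the indices $n,\ell,L$.

### 2.1. Dot-Product Kernels

By the Funk–Hecke formula, the kernel $(x\cdot y)^n$ acts on $\mathcal H_\ell$ as the scalar
$$\beta_{n,\ell}=\Gamma\big(\tfrac{d+1}2\big)\,2^{-n}\binom{n}{(n+\ell)/2}\frac{\Gamma(\frac{n+\ell}2+1)}{\Gamma(\frac{n+\ell+d+1}2)}$$
if $n\ge\ell$ and $n\equiv\ell \pmod 2$, and as zero otherwise (see Azevedo and Menegatto, 2014). The usual estimates for binomial coefficients give
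$$\beta_{n,\ell}\le Cn^{-d/2}e^{-\ell^2/(4n)},\qquad \beta_{n,\ell}\sim B_d\,n^{-d/2}e^{-\ell^2/(2n)},\qquad B_d:=\frac{2^{d/2}\Gamma(\frac{d+1}2)}{\sqrt\pi}. \tag{1}$$
The asymptotic relation holds as $\ell\to\infty$, uniformly for $n\equiv\ell$ with $n/\ell^2$ in a compact subset of $(0,\infty)$.

### 2.2. Hermite Expansion

Let $Z,\tilde Z$ be jointly Gaussian standard vectors in $\mathbb R^m$ with cross-covariance $\rho I$. Let $\Phi$ be a bounded vector-valued function, and let $\Phi_j$ be its Hermite component of degree $j$. Then
$$\mathbb E\langle\Phi(Z),\Phi(\tilde Z)\rangle=\sum_j\|\Phi_j\|^2\rho^j,\qquad \sum_j j(j-1)\cdots(j-k+1)\|\Phi_j\|^2=\mathbb E|\nabla^k\Phi(Z)|^2. \tag{2}$$
The first identity is Mehler's formula. The second holds when $\Phi$ has bounded derivatives up to order $k$.

### 2.3. Dirichlet Series

Let $b_n\ge0$ and $D(w)=\sum_{n\ge1} b_nn^{-w}$.

**Theorem 1 (Landau).** If the abscissa of convergence of $D$ is finite, then $D$ has no holomorphic extension to a neighborhood of that real point.

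**Theorem 2 (Wiener–Ikehara).** Suppose $D$ converges for $\Re w>1$, and $D(w)-\Theta/(w-1)$ extends continuously to $\Re w\ge1$. Then $x^{-1}\sum_{n\le x}b_n\to\Theta$.

Both are proved in Montgomery and Vaughan (2007, Chapters 1 and 8).

## 3. Formal Deep Network on a Semigroup

We define one layer, then the entire network, and finally the exponent that governs it.

### 3.1. Hidden Layer

Fix a width $m\ge1$, a number $0<\alpha<1$, and a map $F:\mathbb R^m\to X$ that combines activation and normalization. A *hidden layer* is the map
$$X\ni x\mapsto F(Wx+b)\in X .$$
Let $\mu$ be the law of $(W,b)$ with independent entries $W_{ij}\sim N(0,\alpha)$ and $b_i\sim N(0,1-\alpha)$. Any other positive variances reduce to these by rescaling $F$. We allow two kinds of $F$, and attach a number $r$ to each.

- *Smooth* ($r=\infty$): $F$ has bounded derivatives of every order.
- *Piecewise smooth* ($r=3/2$): $F$ is continuous, with bounded first and second derivatives on each open orthant.

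The output function is any $\psi\in C^\infty(X)$ for which $\psi\circ F$ is not constant.

### 3.2. Formal Deep Network

Let $G$ be the semigroup of nonempty finite sequences of layers, acting on $X$ by composition. The *depth* $|g|$ is the length of the sequence $g$. Fix $0<q\le1$, and give the sequences of depth $L$ the measure
$$\mathrm dg:=q^{L-1}\mu^{\otimes L}.$$
The case $q=1$ is the closest to a Haar measure: all depths have equal weight, and appending a random layer changes $\mathrm dg$ only at depth one.

**Definition 3.** For $\gamma\in L^2(G)$, put
$$\mathtt{DNN}_\psi[\gamma]:=\int_G\gamma(g)\Big(\psi\circ g-\int_X\psi\circ g\,\mathrm dx\Big)\mathrm dg ,$$
as a weak integral in $L^2_0(X)$.

Its existence is part of Theorem 6. Constant functions are left to an output bias.

### 3.3. Stretch Factor

The squared length of the image of a unit tangent vector under one random layer has the law of
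$$A:=\alpha|\nabla F(Z)Z'|^2,$$
where $Z,Z'$ are independent standard Gaussian vectors.

**Definition 4.** Put
$$M(z):=\mathbb E[A^z;A>0],\qquad \kappa:=\inf\{z>0: qM(z)>1\},\qquad \lambda:=\tfrac q2M'(\kappa).$$

We have $A\le C|Z'|^2$. Since $F$ is not constant, $\nabla F(Z)\neq0$ with positive probability, and given such a $Z$ the variable $A$ is atomless and unbounded. Hence $M$ is finite and strictly convex on $(0,\infty)$, tends to infinity, and satisfies $M(0+)\le1$. So $\kappa<\infty$, and there are two phases.

- If $q<1$ or $\mathbb E\log A<0$, then $\kappa$ is the unique positive root of $qM(\kappa)=1$. Moreover, $qM<1$ on $(0,\kappa)$ and $\lambda>0$.
- If $q=1$ and $\mathbb E\log A\ge0$, then $\kappa=0$, and $\lambda=\frac12\mathbb E\log A$ is the Lyapunov exponent.

In both phases, $qM(\kappa)=1$ and $qM>1$ on $(\kappa,\infty)$.

**Standing assumption.** We assume $\kappa<r$, which is automatic for smooth $F$. If $\kappa=0$, we also assume $\mathbb EA^{-\eta}<\infty$ for some $0<\eta\le1$.

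**Example (RMS normalization).** Let $m=d$ and $F(z)=(\sigma(z),\varepsilon_0)/\sqrt{|\sigma(z)|^2+\varepsilon_0^2}$, with a coordinatewise activation $\sigma$ and $\varepsilon_0>0$. Differentiation gives
$$A\ge\frac{\alpha\varepsilon_0^2\,\sigma'(Z_1)^2(Z_1')^2}{(|\sigma(Z)|^2+\varepsilon_0^2)^2}.$$
So tanh and softplus satisfy the assumption for all parameter values.

For ReLU, $\mathbb P(A=0)>0$, so $\kappa>0$ and the assumption reads $qM(3/2)>1$. It holds for $d\ge2$ and all small $\varepsilon_0$. Indeed, on the orthant where only $z_1,z_2$ are positive, we have $|\nabla F|^2\ge(z_1^2+z_2^2+\varepsilon_0^2)^{-1}$. Thus $M(1)\to\infty$ as $\varepsilon_0\to0$, and eventually $\kappa<1$.

**Example (Fourier layer).** For $F(z)=m^{-1/2}(\cos\omega z,\sin\omega z)\in\mathbb S^{2m-1}$,
$$M(z)=\Big(\frac{2\alpha\omega^2}m\Big)^z\,\frac{\Gamma(m/2+z)}{\Gamma(m/2)} .$$
With $q=1$, the exponent $\kappa$ takes every value in $[0,\infty)$ as $\omega$ varies.

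## 4. Main Results

**Definition 5 (Voice Transform).** For $f\in L_0^2(X)$, put $R_\psi[f](g):=\langle f,\psi\circ g\rangle_{L^2(X)}$.

Once $R_\psi:L^2_0(X)\to L^2(G)$ is known to be bounded, $\mathtt{DNN}_\psi$ exists and is its adjoint.

**Theorem 6 (Reconstruction Formula).** Put $s:=d/2+\kappa$. The operator $R_\psi$ is bounded, and the following hold.

1. There are numbers $c_\psi(\ell)>0$ and $0<C_\psi<\infty$ such that
$$\mathtt{DNN}_\psi[R_\psi[f]]=\sum_{\ell\ge1}c_\psi(\ell)f_\ell,\qquad \lim_{\ell\to\infty}\ell^{2s}c_\psi(\ell)=C_\psi .$$
If $q=1$ and $\mathbb E\log A>0$, then $C_\psi=(d-1)!\,V_\psi/(2\lambda)$. Here
$$V_\psi:=\lim_{L\to\infty}\tfrac12\mathbb E_{g\sim\mu^{\otimes L}}|\psi(g(x))-\psi(g(y))|^2\qquad (x\perp y).$$

2. The equation $\mathtt{DNN}_\psi[\gamma]=f$ has a solution $\gamma\in L^2(G)$ **if and only if** $f\in H^s$. The solution of least norm is the deep ridgelet transform
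$$\gamma_f:=\sum_{\ell\ge1}\frac{R_\psi[f_\ell]}{c_\psi(\ell)},\qquad\text{and}\qquad \|\gamma_f\|^2=\sum_{\ell\ge1}\frac{\|f_\ell\|^2}{c_\psi(\ell)}\asymp\|f\|_{H^s}^2 .$$

3. If $\gamma\in L^2(G)$ is supported on finitely many depths, then $\mathtt{DNN}_\psi[\gamma]\in H^{d/2+z}$ for every $0<z<r$.

Thus the scalar of Schur's lemma is replaced, to leading order, by the fractional integral $C_\psi(-\Delta)^{-s}$. The choice of $\psi$ affects the constant but not the order. By part 3, no bounded depth reaches all of $H^s$.

For $q=1$, the order has a phase transition: it exceeds $d/2$ when $\mathbb E\log A<0$, and equals $d/2$ when $\mathbb E\log A\ge0$. The customary critical initialization is $\mathbb EA=1$ (cf. Poole et al., 2016). It gives $\kappa=1$, and hence $H^{d/2+1}$, whatever the width and activation.

The second theorem says that depth plays the role of the logarithmic scale of a wavelet transform.

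**Theorem 7 (Depth–Frequency Law).** Suppose $\lambda>0$ and $0<\delta<1$. Let $E_\ell$ be the set of $g\in G$ whose depth lies outside the interval with endpoints $(1\pm\delta)\lambda^{-1}\log\ell$. There are $C,p>0$ such that, for all $\ell$ and $f\in\mathcal H_\ell$,
$$\int_{E_\ell}|\gamma_f|^2\,\mathrm dg\le C\ell^{-p}\|\gamma_f\|^2 .$$
Moreover, every solution of $\mathtt{DNN}_\psi[\gamma]=f$ supported on $E_\ell$ satisfies $\|\gamma\|^2\ge C^{-1}\ell^{p}\|\gamma_f\|^2$.

To prove the theorems, we show that adding a layer is one step of a Markov chain on degrees, which multiplies a large degree approximately by $A$. We then find the asymptotics of its Green function from a Dirichlet series.

### 4.1. A Markov Chain on Degrees

Let $t=x\cdot y$. The vectors $Wx+b$ and $Wy+b$ are standard Gaussian with cross-covariance $(1-\alpha+\alpha t)I$. Applying (2) to $\Phi=F^{\otimes n}$, we obtain for one random layer $g$
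$$\phi_n(t):=\mathbb E\,(g(x)\cdot g(y))^n=\sum_j\|\Phi_j\|^2(1-\alpha+\alpha t)^j=:\sum_{n'\ge0}P(n,n')\,t^{n'} . \tag{3}$$
Since $|F|=1$, the matrix $P$ is stochastic. Also $P(0,0)=1$, and $P(n,0)>0$ for all $n$ because $\alpha<1$.

Applying (2) to $\Phi=\psi\circ F$ gives $\mathbb E\,\psi(g(x))\psi(g(y))=\sum_na^1_nt^n$ with summable coefficients. A bounded nonconstant function is not a polynomial, so infinitely many $\Phi_j$ are nonzero. Therefore $a_n^1>0$ for every $n$. Conditioning on the input layer, we get by induction
$$\mathbb E_{g\sim\mu^{\otimes L}}\,\psi(g(x))\psi(g(y))=\sum_{n\ge0}a^L_nt^n,\qquad a^L:=a^1P^{L-1}. \tag{4}$$

The mass $\sum_{n\ge1}a_n^L$ decreases in $L$ by absorption at $0$. Its limit is $V_\psi$, by (4) at $t=1$ and $t=0$. Thus
$$\sum_{L\ge1}\sum_{n\ge1}a^L_nP(n,0)=\sum_{n\ge1}a^1_n-V_\psi . \tag{5}$$
In particular, the Green function $\nu_n:=\sum_{L\ge1}q^{L-1}a_n^L$ is finite and positive for each $n\ge1$. It satisfies
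$$\nu_{n'}=a^1_{n'}+q\sum_{n\ge1}\nu_nP(n,n'),\qquad n'\ge1. \tag{6}$$

### 4.2. One Step from a Large Degree

For $n\ge1$, let $N_n$ have law $P(n,\cdot)$, and put $Y_n:=N_n/n$. Set $z_0:=0$ if $\kappa>0$, and $z_0:=-\eta/5$ if $\kappa=0$. The strip $\Sigma:=\{z_0<\Re z<r\}$ then contains $\kappa$. Define
$$e_n^+(z):=\mathbb E[Y_n^z;Y_n>0]-M(z),\qquad e^-_n(z):=\mathbb E[(-1)^{N_n}Y_n^z;Y_n>0].$$

**Lemma 8.** The functions $e_n^\pm$ are holomorphic on $\Sigma$. On each compact subset of $\Sigma$, they satisfy $|e_n^\pm|\le Cn^{-p}$ for some $p>0$. Moreover, $\sum_{n\ge1} a_n^1n^z<\infty$ for $z<r$.

*Proof. Step 1: Laplace transform.* For $0<h\le1$, define $\theta\in(0,\pi/2)$ by $\cos\theta=1-\alpha+\alpha e^{-h}$, so that $\theta^2=2\alpha h+O(h^2)$. Put
$$Z_\tau:=Z\cos\tau+Z'\sin\tau,\qquad T^2:=|Z|^2+|Z'|^2 .$$
Consider the event that some coordinate of $Z_\tau$ vanishes for some $\tau\in[0,\theta]$. It depends only on the polar angles of the pairs $(Z_i,Z_i')$. Hence it is independent of $T$ and has probability at most $m\theta/\pi$.

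Let $\Phi$ be $F$ or $\psi\circ F$. Both $\Phi(Z_\theta)-\Phi(Z)$ and $\theta\nabla\Phi(Z)Z'$ have norm at most $C\theta T$. Outside the event above, they differ by at most $C\theta^2(T+T^2)$. Their squared norms therefore differ by $O(\theta^3)$ in mean, and so
$$\mathbb E\Big|\tfrac12|\Phi(Z_\theta)-\Phi(Z)|^2-h\alpha|\nabla\Phi(Z)Z'|^2\Big|\le Ch^{3/2}. \tag{7}$$
For $\Phi=F$, this gives $\mathbb E|F(Z)\cdot F(Z_\theta)-e^{-hA}|\le Ch^{3/2}$. Now use (3) with $t=e^{-h}$ and $h=\xi/n$, together with $|u^n-v^n|\le n|u-v|$ on $[-1,1]$. We obtain
$$|\mathbb Ee^{-\xi Y_n}-\mathbb Ee^{-\xi A}|\le C\xi^{3/2}n^{-1/2}\qquad(\xi>0), \tag{8}$$
where the case $\xi>n$ is trivial.

*Step 2: positive moments.* Dividing (8) by $\xi$ and letting $\xi\downarrow0$ shows that $\mathbb EY_n=\mathbb EA$. Consequently,
$$\mathbb E[e^{-\xi Y_n}-1+\xi Y_n]\le C\xi^{3/2}\qquad(0<\xi\le1).$$
The integrand is nonnegative, and is at least $e^{-1}$ when $\xi Y_n\ge1$. Hence $\mathbb P(Y_n\ge y)\le Cy^{-3/2}$ for $y\ge1$. By (7) with $\Phi=\psi\circ F$, the sum $\sum_n a_n^1(1-e^{-hn})$ equals a constant times $h$, up to $O(h^{3/2})$. The same argument then gives $\sum_{n\ge y}a^1_n\le Cy^{-3/2}$. This bounds all positive moments of order below $3/2$, uniformly in $n$.

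Suppose now that $F$ is smooth, and fix an integer $k\ge1$. By (2) and (3), the $k$-th factorial moment of $N_n$ is $\alpha^k\mathbb E|\nabla^kF^{\otimes n}(Z)|^2$. A $k$-th partial derivative of $F^{\otimes n}$ is a sum over partitions of the $k$ differentiations into blocks, and over placements of the blocks in distinct tensor slots.

Fix a partition with $i$ singletons and $j$ larger blocks, so that $i+2j\le k$. Fix also the slots of the larger blocks, for which there are at most $n^j$ choices. Since $F\cdot\partial F=0$, two of the remaining terms are orthogonal unless their singletons occupy the same set of slots. Their sum thus has norm at most $Cn^{i/2}$. It follows that $|\nabla^kF^{\otimes n}|\le Cn^{k/2}$, and so $\sup_n\mathbb EY_n^k<\infty$. Applying (2) to $\psi\circ F$ also gives $\sum_n a_n^1n^k<\infty$.

*Step 3: negative moments when $\kappa=0$.* By (8), for $n^{-1/5}\le y\le1$,
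$$\mathbb P(Y_n\le y)\le e\,\mathbb Ee^{-Y_n/y}\le C(y^\eta+y^{-3/2}n^{-1/2})\le Cy^\eta .$$
For $1/n\le y\le1$, we deduce $\mathbb P(Y_n\le y)\le\mathbb P(Y_n\le y^{1/5})\le Cy^{\eta/5}$. The variable $Y_n$ takes no value in $(0,1/n)$. Together with Step 2, this shows that the $e_n^\pm$ are holomorphic on $\Sigma$ and locally bounded there, uniformly in $n$.

*Step 4: power saving.* For $y\ge0$ and $0<\Re z<1$,
$$y^z=\frac z{\Gamma(1-z)}\int_0^\infty(1-e^{-\xi y})\,\xi^{-z-1}\mathrm d\xi .$$
On the disc $|z-\frac12|\le\frac14$, estimate (8) therefore gives
$$|e^+_n(z)|\le C\int_0^\infty\min(1,\xi^{3/2}n^{-1/2})\,\xi^{-\Re z-1}\mathrm d\xi\le Cn^{-1/12}.$$
For $t\in[-1,0]$, the number $1-\alpha+\alpha t$ stays in a compact subset of $(-1,1)$. So (3) gives $|\phi_n'(t)|\le C$ there, and
$$\big|\mathbb E[(-1)^{N_n}(1-e^{-\xi Y_n})]\big|=|\phi_n(-1)-\phi_n(-e^{-\xi/n})|\le C\min(1,\xi/n).$$
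This yields $|e_n^-|\le Cn^{-1/4}$ on the same disc. By local boundedness, Hadamard's three-circles theorem carries a power saving along finite chains of discs to any compact subset of $\Sigma$. ∎

### 4.3. The Green Function

For real $z\in\Sigma$, put $u_L(z):=q^{L-1}\sum_{n\ge1}a^L_nn^z$. Then
$$u_{L+1}(z)=q^L\sum_{n\ge1}a_n^Ln^z\big(M(z)+e_n^+(z)\big).$$
By Lemma 8, every $u_L(z)$ is finite. For each $\epsilon>0$, the lemma also provides $n_0$ and $C$ such that
$$|u_{L+1}(z)-qM(z)u_L(z)|\le\epsilon\, u_L(z)+Cv_L,\qquad v_L:=q^{L-1}\sum_{n=1}^{n_0}a_n^L . \tag{9}$$
Here $\sum_Lv_L=\nu_1+\dots+\nu_{n_0}<\infty$.

**Lemma 9.** We have $\sum_Lu_L(z)<\infty$ for $z_0<z<\kappa$. There is $0<\Theta<\infty$ such that, for $i=0,1$,
$$\sum_{n\le x,\ n\equiv i\ (2)}\nu_nn^{\kappa+1}\sim\frac\Theta2\,x .$$
If $q=1$ and $\mathbb E\log A>0$, then $\Theta=V_\psi/(2\lambda)$.

*Proof.* Put $D_\pm(z):=\sum_{n\ge1}(\pm1)^n\nu_nn^z$, so that $D_+(z)=\sum_Lu_L(z)$ for real $z$.

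*Step 1: convergence below $\kappa$.* Let $z_0<z<\kappa$. Since $D_+$ is increasing and $M$ is strictly convex, we may assume $qM(z)\neq1$. Use (9) with $\epsilon=|1-qM(z)|/2$.

If $qM(z)<1$, then $u_{L+1}\le(1-\epsilon)u_L+Cv_L$, so $u_L$ is summable. If $qM(z)>1$, then necessarily $z<0$, so $u_L$ is bounded. In this case $\epsilon u_L\le u_{L+1}-u_L+Cv_L$, and summability follows by telescoping.

*Step 2: divergence above $\kappa$.* Let $\kappa<z<r$, and choose $K$ with $1/q<K<M(z)$. By Lemma 8, there is $n_1$ such that $\mathbb EN_n^z\ge Kn^z$ for $n\ge n_1$. Put $\chi(n):=\max(n^z-n_1^z,0)$. Since $K>1$, for $n\ge n_1$ we have
$$\mathbb E\chi(N_n)\ge Kn^z-n_1^z\ge K\chi(n).$$
For $n<n_1$, the inequality $\mathbb E\chi(N_n)\ge K\chi(n)$ is trivial. Hence (6) gives
$$\sum_n\nu_n\chi(n)\ge qK\sum_n\nu_n\chi(n).$$
The sum is positive and $qK>1$, so the sum is infinite. Thus $D_+(z)=\infty$.

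*Step 3: continuation.* For $z_0<\Re z<\kappa$, equation (6) gives
$$(1-qM(z))D_+(z)=Q_+(z),\qquad D_-(z)=Q_-(z),$$
where
$$Q_\pm(z):=\sum_{n\ge1}(\pm1)^na_n^1n^z+q\sum_{n\ge1}\nu_nn^ze_n^\pm(z).$$
By Step 1 and the power saving in Lemma 8, these series converge normally near every point of the line $\Re z=\kappa$. So $D_-$ extends holomorphically across the line, and $D_+$ extends meromorphically.

The law of $A$ has no atoms in $(0,\infty)$, so $|M(\kappa+\mathrm iy)|<M(\kappa)$ for real $y\neq0$. The only possible pole on the line is therefore $\kappa$. By Steps 1 and 2 and Theorem 1, $\kappa$ is indeed a pole.

*Step 4: the pole is simple.* If $\lambda>0$, this holds because $1-qM$ has a simple zero at $\kappa$. Next, whenever $\kappa=0$ we have $q=1$ and $e_n^+(0)=-P(n,0)$, so (5) gives
$$Q_+(0)=V_\psi\ge0 .$$
If $\lambda=0$, then $\kappa=0$, and $1-M$ has a zero of order exactly two at $0$ and is negative at nearby real points. For small $z<0$, we then have $Q_+(z)=(1-M(z))D_+(z)<0$. This forces $Q_+(0)=0$, so the pole is again simple.

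We conclude that $D_+(z)\sim\Theta/(\kappa-z)$ with $\Theta>0$. When $\kappa=0<\lambda$, we have $\Theta=Q_+(0)/M'(0)=V_\psi/(2\lambda)$. Finally, apply Theorem 2 to the two series $\frac12(D_+\pm D_-)(\kappa+1-w)$, whose coefficients are nonnegative. ∎

### 4.4. Proof of Theorem 6

For a set $I$ of depths, let $1_I$ be the indicator of $\{g:|g|\in I\}$. By (4) and Section 2.1,
$$\|1_IR_\psi[f]\|^2=\sum_{\ell\ge1}c_\psi(\ell;I)\|f_\ell\|^2,\qquad c_\psi(\ell;I):=\sum_{L\in I}q^{L-1}\sum_{n\ge1}a_n^L\beta_{n,\ell}. \tag{10}$$
Every real $z\in\Sigma$ exceeds $-d/2$, so (1) gives $\beta_{n,\ell}\le C\ell^{-d-2z}n^z$. Hence
$$c_\psi(\ell;I)\le C\ell^{-d-2z}\sum_{L\in I}u_L(z). \tag{11}$$

*Part 1.* Let $I$ contain all depths, and put $c_\psi(\ell):=\sum_n\nu_n\beta_{n,\ell}$. This is positive because $\nu_\ell\beta_{\ell,\ell}>0$. By (11) and Lemma 9, it is bounded in $\ell$. Thus $R_\psi$ is bounded, and polarizing (10) shows that $\mathtt{DNN}_\psi\circ R_\psi$ acts on $\mathcal H_\ell$ as $c_\psi(\ell)$.

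Let $\pi_\ell$ be the measure with mass $\ell^{-2}\nu_nn^{\kappa+1}$ at $n/\ell^2$, for each $n\ge1$ with $n\equiv\ell\pmod 2$. By Lemma 9, $\pi_\ell((0,y])\to\Theta y/2$ and $\pi_\ell((0,y])\le Cy$. We can write
$$\ell^{2s}c_\psi(\ell)=\int_0^\infty y^{-\kappa-1}\ell^d\beta_{y\ell^2,\ell}\,\pi_\ell(\mathrm dy).$$
By the upper bound in (1), the interval $(2^j,2^{j+1}]$ contributes at most $C2^{-js}\exp(-2^{-j-3})$, which is summable over $j\in\mathbb Z$. On compact intervals, the asymptotic relation in (1) applies uniformly. Therefore
$$\ell^{2s}c_\psi(\ell)\to\frac{\Theta B_d}2\int_0^\infty y^{-s-1}e^{-1/(2y)}\mathrm dy=2^{s-1}\Gamma(s)B_d\,\Theta=:C_\psi .$$
For $s=d/2$, the duplication formula reduces this to $(d-1)!\,\Theta$.

*Part 2.* The functions $R_\psi[f_\ell]$ are mutually orthogonal, with squared norms $c_\psi(\ell)\|f_\ell\|^2$. If $f\in H^s$, the series for $\gamma_f$ thus converges, has the stated norm, and solves the equation. It lies in the closure of the range of $R_\psi$, which is $(\ker\mathtt{DNN}_\psi)^\perp$. So it is the solution of least norm.

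Conversely, suppose $f=\mathtt{DNN}_\psi[\gamma]$. Then $\|f_\ell\|^2=\langle\gamma,R_\psi[f_\ell]\rangle$, and Bessel's inequality gives
$$\sum_\ell\frac{\|f_\ell\|^2}{c_\psi(\ell)}\le\|\gamma\|^2 .$$
Hence $f\in H^s$.

*Part 3.* If $\gamma$ is supported on a nonempty set $I$ of depths, the same argument applied to $1_IR_\psi$ gives
$$\sum_\ell\frac{\|f_\ell\|^2}{c_\psi(\ell;I)}\le\|\gamma\|^2. \tag{12}$$
For finite $I$, combine this with (11). ∎

### 4.5. Proof of Theorem 7

We first show that there is $\vartheta<1$ such that $v_L=O(\vartheta^L)$ for every choice of $n_0$. If $q<1$, take $\vartheta=q$.

Let $q=1$. Since $\lambda>0$, there is $z_1\in(z_0,\kappa)$ with $M(z_1)<1$. Choose $n_0$ and $K<1$ such that $M(z_1)+e^+_n(z_1)\le K$ for $n>n_0$. The function equal to $n^{z_1}$ for $n\ge1$, and to zero at $0$, is a nonnegative supermartingale along the chain until it enters $\{1,\dots,n_0\}$. So the chain started at $n\ge1$ enters this set with probability at most $Cn^{z_1}$. At each visit, it is absorbed with probability at least $\min_{n\le n_0}P(n,0)>0$. Consequently,
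$$\sum_{J\ge L}v_J\le Cu_L(z_1).$$
Summing $u_{J+1}(z_1)\le Ku_J(z_1)+Cv_J$ over $J\ge L$ now gives $\sum_{J\ge L}u_J(z_1)\le Cu_L(z_1)$. These tail sums therefore decay geometrically, and $u_L(z_1)=O(\vartheta^L)$ for some $\vartheta<1$. For any choice of $n_0$, the quantity $v_L$ is at most a constant times $u_L(z_1)$, which proves the claim.

For $z$ near $\kappa$ we have $qM(z)>\vartheta$. Hence (9) gives $u_L(z)\le C(qM(z)+\epsilon)^L$ for every $\epsilon>0$. Since $\log (qM(\kappa\pm h))=\pm2\lambda h+O(h^2)$, we can fix a small $h>0$ such that
$$u_L(\kappa\pm h)\le C\exp\big((\pm1+\delta/2)\,2\lambda hL\big).$$
Let $I$ be the set of depths in $E_\ell$. Apply (11) with $z=\kappa+h$ to the depths below $(1-\delta)\lambda^{-1}\log\ell$, and with $z=\kappa-h$ to those above $(1+\delta)\lambda^{-1}\log\ell$. By Theorem 6,
$$\frac{c_\psi(\ell;I)}{c_\psi(\ell)}\le C\ell^{\,2h[(1+\delta/2)(1-\delta)-1]}+C\ell^{\,2h[1-(1-\delta/2)(1+\delta)]}.$$
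Both exponents are negative. The first assertion now follows from (10), and the second from (12). ∎

## 5. Discussion

We identified the range of the formal deep network for a semigroup of finite-width layers, together with its least-norm ridgelet transform. The expectation of Sonoda et al. (2023) is confirmed in one respect: the solution is still a voice transform. Their reconstruction formula, however, cannot hold unchanged. Here $\mathtt{DNN}_\psi\circ R_\psi$ is compact, so it is not a nonzero scalar on any infinite-dimensional subspace. A filter is needed, and its order is a dynamical invariant of the layers. In the chaotic phase $\kappa=0<\lambda$, the Lyapunov exponent takes the place that the formal degree holds in Schur's orthogonality relations.

The results concern square-integrable mixing weights and make no claim about training. The proof uses normalization and independent Gaussian parameters, which make the angle between two inputs a Markov chain and its moments power series with nonnegative coefficients. We have not treated unnormalized or residual layers, piecewise smooth layers with $\kappa\ge3/2$, or the depth–frequency law at $\lambda=0$.

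## References

- D. Azevedo and V. A. Menegatto. Sharp estimates for eigenvalues of integral operators generated by dot product kernels on the sphere. *J. Approx. Theory* 177, 2014.
- F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR* 18, 2017.
- G. K. Batchelor. Small-scale variation of convected quantities like temperature in turbulent fluid, Part 1. *J. Fluid Mech.* 5, 1959.
- J. Bedrossian, A. Blumenthal and S. Punshon-Smith. The Batchelor spectrum of passive scalar turbulence in stochastic fluid mechanics at fixed Reynolds number. *Comm. Pure Appl. Math.* 75, 2022.
- A. Bietti and F. Bach. Deep equals shallow for ReLU networks in kernel regimes. *ICLR*, 2021.
- D. Buraczewski, E. Damek, Y. Guivarc'h, A. Hulanicki and R. Urban. Tail-homogeneity of stationary measures for some multidimensional stochastic recursions. *Probab. Theory Related Fields* 145, 2009.
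- E. J. Candès. *Ridgelets: Theory and Applications.* PhD thesis, Stanford University, 1998.
- A. Daniely, R. Frostig and Y. Singer. Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity. *NeurIPS*, 2016.
- S. Di Lillo, D. Marinucci, M. Salvi and S. Vigogna. Spectral complexity of deep neural networks. arXiv:2405.09541, 2024.
- C. M. Goldie. Implicit renewal theory and tails of solutions of random equations. *Ann. Appl. Probab.* 1, 1991.
- H. Kesten. Random difference equations and renewal theory for products of random matrices. *Acta Math.* 131, 1973.
- T. Liang and H. Tran-Bach. Mehler's formula, branching process, and compositional kernels of deep neural networks. arXiv:2004.04767, 2020.
- H. L. Montgomery and R. C. Vaughan. *Multiplicative Number Theory I.* Cambridge University Press, 2007.
- N. Murata. An integral representation of functions using three-layered networks and their approximation bounds. *Neural Networks* 9, 1996.
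- K. Nam, T. M. Antonsen, P. N. Guzdar and E. Ott. $k$ spectrum of finite lifetime passive scalars in Lagrangian chaotic fluid flows. *Phys. Rev. Lett.* 83, 1999.
- B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein and S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. *NeurIPS*, 2016.
- S. Sonoda, Y. Hashimoto, I. Ishikawa and M. Ikeda. Deep ridgelet transform: voice with Koopman operator proves universality of formal deep networks. arXiv:2310.03529, 2023.
- S. Sonoda, Y. Hashimoto, I. Ishikawa and M. Ikeda. Deep ridgelet transform and unified universality theorem for deep and shallow joint-group-equivariant machines. *ICML*, 2025. arXiv:2405.13682.
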